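# Deliberate Saturation in Snapshot Compressive Imaging: Exact Error and Optimal Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

A snapshot compressive imaging (SCI) camera can avoid sensor saturation by opening few enough frames at each pixel. This paper asks whether it should. We determine the exact minimax error of saturated SCI with Bernoulli masks, over all signal classes of a given compression rate, in the limit of many frames. Three conclusions about mask design follow from the analysis. First, the optimal density is not monotone in the saturation threshold: raising the threshold can make it fall from one half to an arbitrarily small value. Second, if the threshold is below half of full scale, then at every noise level a mask that saturates on purpose has smaller worst-case error than all masks that avoid saturation. Third, at low signal-to-noise ratio we solve the design problem over all grayscale, arbitrarily dependent masks. With a known brightness histogram, essentially one density is optimal. With an unknown histogram and strong saturation, the optimum draws a density for each pixel from an explicit continuous law, and every one of these densities saturates on a white scene.

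## 1. Introduction

An SCI camera modulates $B$ frames by coded masks and adds them on a single sensor with $n$ pixels [2]. If $\mathbf x_j\in[0,1]^B$ lists the intensities at pixel $j$ and $\mathbf d_j$ lists the mask entries there, a sensor with threshold $T$ records

$$y_j=\min\{y_j^0,T\},\qquad y_j^0=\mathbf d_j\cdot\mathbf x_j+\sigma z_j. \tag{1}$$

Zhao and Jalali [1] proved a recovery bound for clipped SCI measurements with i.i.d. $\mathrm{Bern}(p)$ masks. From it they drew a design rule: the best $p$ is below one half and is nondecreasing in $T$.

That rule concerns the minimizer of an upper bound, within one family of masks. It also leaves a more basic question open. A mask whose entries sum to at most $T$ at every pixel never drives the sensor past its threshold, so saturation is a choice made by the designer. When is it the right choice, and how much of it is best?

Competing designs often differ only by a constant factor in error, so the question requires upper and lower bounds with matching constants. We obtain such bounds as $B\to\infty$, with $T/B$ and the signal-to-noise ratio (SNR) held fixed.

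**Contributions.**

- We find the exact minimax error of Bernoulli masks under saturation (Theorem 4.1).
- We show that the monotonicity rule fails for the true error, even when all masks are allowed (Corollary 4.2).
- We prove that avoiding saturation is strictly suboptimal at every SNR (Theorem 5.1).
- We find the optimum over all masks at low SNR (Theorem 5.2).

**Notation.** Logarithms are natural. For $\mathbf u\in\mathbb R^B$, $\bar u$ is the mean of its entries. We write $\mathbf 1$ for the all-ones vector, $1\{\cdot\}$ for an indicator, $(t)_+=\max\{t,0\}$, and $\mathrm{mmse}(U\mid Y)=\mathrm E\|U-\mathrm E[U\mid Y]\|^2$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $B\to\infty$.

## 2. Related Work

### 2.1 Recovery theory for SCI

Jalali and Yuan [3] introduced the compression-based analysis of SCI, for Gaussian masks. Binary masks were treated in [4], untrained network priors in [5], and clipping in [1]. These works give upper bounds. For a codebook of size $e^{nR}$, the bounds for Bernoulli masks in [1, 4] are informative only when $R=O(B^{-2})$. We allow $R$ of constant order and prove matching converses.

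### 2.2 Optical coding with limited dynamic range

Ratner and Schechner [6] optimized multiplexing codes subject to a constraint that prevents saturation. Theorem 5.1 shows that such a constraint has a cost in SCI. Varying the exposure from pixel to pixel goes back to Nayar and Mitsunaga [7], and was developed further in [8, 9]. Hasinoff et al. [10] optimized the worst-case SNR of an exposure sequence. Our mixed-density masks apply the idea of [7] to SCI.

### 2.3 Compressed sensing with clipping

Laska et al. [11] observed that a nonzero saturation rate can be preferable in quantized compressed sensing. Recovery from clipped Gaussian measurements is analyzed in [12] for sparse vectors and in [13] for low-dimensional cones. These results do not cover nonnegative masks that act pixel by pixel.

### 2.4 Information-theoretic tools

Our upper bound combines the I-MMSE formula [14], the Lindeberg method [16], and a chain-rule argument in the style of [17]. Identity (9) below is an exact relative of the asymptotic MMSE relation of Barbier et al. [15]. It allows a signal-dependent offset, which nonnegative masks create.

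The converse uses the information-spectrum bound of [18] and nearly orthogonal codewords, as in work on all-or-nothing transitions [19]. Gaussian capacity also enters the compressed sensing converse of [20]. The equalizing distributions in Theorem 5.2 resemble the random prices of robust pricing theory [21].

## 3. Problem Statement

### 3.1 Observation model and masks

In (1), the $z_j$ are i.i.d. standard Gaussian, and

$$T=\theta B,\qquad \sigma^2=sB,\qquad n=n_B\ge B,$$

with $\theta,s>0$ fixed. The ratio $T/B$ is the parameter used in the experiments of [1]. The noise scaling keeps the SNR fixed, as in [3, Remark 1].

A *mask design* $\mathsf M$ specifies, for each $B$, a distribution of $(\mathbf d_1,\dots,\mathbf d_n)$ on $[0,1]^{n\times B}$. The mask is independent of the signal and the noise. Deterministic, grayscale and dependent masks are all allowed.

- $\mathrm{Bern}(p)$ is the design with i.i.d. Bernoulli entries, where $0<p<1$.
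- $\mathrm{Mix}(\mu)$ draws $p_j\sim\mu$ independently for each pixel, and then fills $\mathbf d_j$ with i.i.d. $\mathrm{Bern}(p_j)$ entries.
- A design has *densities in* a compact set $\mathcal K\subset[0,1]$ if $\frac1n\sum_j\mathrm E\,\mathrm{dist}(\bar d_j,\mathcal K)\to0$.
- A design is *safe* if it has densities in $[0,\theta]$. This includes every design with $\mathbf d_j\cdot\mathbf x_j\le T$ for all signals, and it includes $\mathrm{Bern}(\theta)$.

### 3.2 Compressible classes and minimax error

Fix $R>0$. A sequence of classes $\mathcal Q_B\subset[0,1]^{n\times B}$ is *$R$-compressible* if there are codebooks $\mathcal C_B$ with

$$|\mathcal C_B|\le e^{nR},\qquad \delta_B:=\sup_{\mathbf x\in\mathcal Q_B}\min_{\mathbf c\in\mathcal C_B}\frac{\|\mathbf x-\mathbf c\|^2}{nB}=o(1/B).$$

The second condition says that the distortion term in [1, Theorem 4.1] vanishes. The decoder sees $\mathbf y$ and knows the mask and the class. The error that a design guarantees is

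$$\mathcal E(\mathsf M)=\sup_{(\mathcal Q_B)}\ \limsup_{B\to\infty}\ \inf_{\hat{\mathbf x}}\ \sup_{\mathbf x\in\mathcal Q_B}\frac{\mathrm E\|\mathbf x-\hat{\mathbf x}\|^2}{nB},$$

where the outer supremum runs over $R$-compressible sequences.

The *brightness histogram* $P_{\mathbf x}$ is the empirical law of the temporal means $\bar x_1,\dots,\bar x_n$. A sequence of classes *has histogram $P$* if $P_{\mathbf x}\to P$ in Wasserstein distance, uniformly over $\mathbf x\in\mathcal Q_B$. Restricting the supremum to such sequences defines $\mathcal E(\mathsf M;P)$.

## 4. Theoretical Analysis

Define

$$v(a)=a(1-a),\qquad C_p(u)=\frac12\log\Big(1+\frac{p(1-p)u}{s}\Big),\qquad c_p(a)=C_p(v(a)).$$

Here $v(a)$ is the largest temporal variance of a pixel of brightness $a$. Given $P$, let $p_s=P\{a:pa>\theta\}$ be the saturated fraction, and let $a_s$ be the mean of $P$ conditioned on that set. Put

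$$D(p)=p_s\,v(a_s)+\max_{0\le w\le1}\Big\{\int_{pa\le\theta}wv\,dP\ :\ \int_{pa\le\theta}wc_p\,dP\le R\Big\}. \tag{2}$$

The maximum is over measurable functions $w(a)$, and the first term is zero if $p_s=0$.

**Theorem 4.1.** *Let $0<p<1$.*

*(a) If $P\{a:pa=\theta\}=0$, then $\mathcal E(\mathrm{Bern}(p);P)=D(p)$.*

*(b) Let $b_p$ be the point of $[1/2,1]$ nearest to $\theta/p$, and let $f_p=v(b_p)$. Then*

$$\mathcal E(\mathrm{Bern}(p))=f_p+\Big(\frac14-f_p\Big)\min\Big\{1,\frac{R}{C_p(1/4)}\Big\}. \tag{3}$$

In part (a), $p_s$ is the limit of the quantity $p_s(\mathbf x;T)$ in [1]. The saturation term there contributes order $Bp_s$ to the squared error. The true contribution is $p_sv(a_s)\le p_s/4$, which is the error of the best constant guess on the clipped pixels.

The second term of (2) is a knapsack problem. A hardest class spends $c_p(a)$ nats of its rate to hide the motion at an unclipped pixel of brightness $a$, and this causes error $v(a)$.

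The function $D$ can now be minimized directly. The monotonicity asserted for the bound in [1, Corollary 4.2] does not carry over.

**Corollary 4.2.** *Fix $s>0$ and $0<a_1<p_c<1/2$. There are $R>0$ and a histogram $P$ on $\{a_1,1/2\}$ for which the unique minimizer of $D$ is*

$$p^*(\theta)=\begin{cases}1/2,& a_1/2<\theta<p_c/2,\\ 2\theta,& p_c/2<\theta<1/4.\end{cases}$$

*In both ranges, $\inf_{\mathsf M}\mathcal E(\mathsf M;P)=\inf_p\mathcal E(\mathrm{Bern}(p);P)=D(p^*)$.*

Thus the optimal density drops from $1/2$ to any prescribed $p_c$ as the threshold rises. With a poor sensor, it is best to give up the highlights and expose for the background. With a better sensor, the highlights become worth protecting, and this requires a sparser mask. In the second range the optimum is approached as $p\uparrow2\theta$.

## 5. Mask Design with Deliberate Saturation

Clipping might be expected to help only when highlights are known to be rare. The next result shows that it also helps when nothing is known about brightness.

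**Theorem 5.1.** *Let $\theta<1/2$ and $s>0$. There are $\kappa<1$ and a law $\mu$ on two densities $\theta<p_1$, both depending only on $(\theta,s)$, such that for every $R\le C_\theta(1/4)$,*

$$\min_{\mathsf M\ \mathrm{safe}}\mathcal E(\mathsf M)=\frac{R}{4C_\theta(1/4)},\qquad \mathcal E(\mathrm{Mix}(\mu))\le\kappa\,\frac{R}{4C_\theta(1/4)}.$$

*For all sufficiently small $R$, no design $\mathrm{Bern}(p)$ improves on the best safe design.*

The reason is that nearly white pixels have little room to vary. A safe mask spends all of its measurements protecting them, although a fraction would suffice.

At low SNR we can determine the optimum over all designs. Write $h(p)=p(1-p)$.

**Theorem 5.2.** *Fix $r>0$, put $R=r/(2s)$, and let $s\to\infty$.*

*(a) For every $\theta>0$ and every histogram $P$,*

$$\inf_{\mathsf M}\mathcal E(\mathsf M;P)\ \to\ \min\Big\{\int v\,dP,\ \inf_{0<p<1}\Big[\frac r{h(p)}+\int_{pa>\theta}v\,dP\Big]\Big\}. \tag{4}$$

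*The limit is approached by designs that use one density on all but an arbitrarily small fraction of the pixels.*

*(b) Let $\theta\le1/4$ and $r<\theta(1-2\theta)/2$. Let $p_*\in(\theta,2\theta)$ be the unique solution of*

$$\frac2{1-2\theta}+\int_{p_*}^{2\theta}\frac{1-2p}{(p-\theta)(1-p)^2}\,dp=\frac\theta r. \tag{5}$$

*Then $\inf_{\mathsf M}\mathcal E(\mathsf M)\to\mathcal E_*:=r/h(p_*)$. The limit is approached by $\mathrm{Mix}(\mu)$, where $\mu$ is a fine discretization of*

$$\mu_*(dp)\ \propto\ \frac{2\theta-p}{(1-p)(p-\theta)^2}\,dp,\qquad p_*\le p\le2\theta. \tag{6}$$

*Moreover, $\liminf_{s\to\infty}\inf_p\mathcal E(\mathrm{Bern}(p))>\mathcal E_*$.*

Every density in (6) exceeds $\theta$, so on a white scene this mask saturates almost every pixel.

If $\theta\to0$ with $\varrho=r/\theta<1/2$ fixed, then (5) gives $p_*/\theta\to1+e^{2-1/\varrho}$, and

$$\mathcal E_*\to\frac{\varrho}{1+e^{2-1/\varrho}}.$$

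The best safe design has error $\min\{\varrho,1/4\}$ in this limit. The worst-case gain from saturating is therefore always positive, but it is exponentially small for small $\varrho$. With a known histogram that is mostly dark, (4) shows that the gain can be large.

## 6. Proofs of the Main Results

We prove one general upper bound (Proposition 6.3) and one general lower bound (Proposition 6.4), and then derive the results above from them.

### 6.1 One Gaussian measurement with an offset

**Lemma 6.1.** *Let $(U,A)\in\mathbb R^B\times\mathbb R$ be finitely supported, with $U$ confined to a ball of radius $\sqrt\gamma$. Let $g\sim N(0,I_B)$ and $Z\sim N(0,1)$ be independent of it and of each other, and let $Y=g\cdot U+A+Z$. Then*

$$I(U,A;Y\mid g)\ \ge\ \frac{\log(1+\gamma)}{2\gamma}\,\mathrm{mmse}(U\mid g,Y).$$

*Proof.* Divide $U$ and $A$ by $\sqrt\gamma$. Set $S=g\cdot U+A$ and $Y_t=\sqrt t\,S+Z$ for $0\le t\le\gamma$. Let $\langle\cdot\rangle$ denote the posterior mean given $(g,Y_t=y)$, and write $\tilde f=f-\langle f\rangle$. Then

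$$\partial_y\langle f\rangle=\sqrt t\,\langle\tilde f\tilde S\rangle. \tag{7}$$

Put $W=\langle\|\tilde U\|^2\rangle\le1$, $\mathbf w=\langle\tilde U\tilde S\rangle$ and $\mathbf k=\langle\tilde U\tilde A\rangle$. Let $J(t)=2I(U,A;Y_t\mid g)$ and $M(t)=\mathrm EW$. We have

$$J'=\mathrm E\langle\tilde S^2\rangle,\qquad M'=-\mathrm E\|\mathbf w\|^2. \tag{8}$$

The first identity is the I-MMSE formula [14], applied conditionally on $g$. For the second, differentiate $\mathrm E\|U-\langle U\rangle\|^2$ with $Z$ fixed. By (7), the derivative of $\langle U\rangle$ is $S\mathbf w/2$ plus a function of $(g,Y_t)$, and that function is orthogonal to $\tilde U$.

Now let $f\in\{S,A\}$. Let $\varphi$ be the standard Gaussian density, let $\mathrm E_0$ average over the prior, and let $q=\mathrm E_0\varphi(y-\sqrt tS)$. Then

$$q\,\langle\tilde U_i\tilde f\rangle=\mathrm E_0\big[\tilde U_i\tilde f\,\varphi(y-\sqrt tS)\big].$$

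Differentiate this in $g_i$. The derivatives of $\langle U_i\rangle$ and $\langle f\rangle$ drop out, because they multiply centered variables. On the Gaussian factor, $\partial_{g_i}$ acts as $-\sqrt t\,U_i\partial_y$. Gaussian integration by parts in $g_i$, followed by integration by parts in $y$, therefore gives

$$\mathrm E\big[g_i\langle\tilde U_i\tilde f\rangle\big]=\mathrm E\langle\tilde U_i\,\partial_{g_i}f\rangle+\sqrt t\,\mathrm E\langle U_i\,\partial_y(\tilde U_i\tilde f)\rangle.$$

All posterior quantities grow at most polynomially, so there are no boundary terms. Sum over $i$, and use (7) and $g\cdot\tilde U=\tilde S-\tilde A$:

$$\mathrm E\langle(\tilde S-\tilde A)\tilde f\rangle=\mathrm E\langle\tilde U\cdot\nabla_gf\rangle-t\,\mathrm E\big[\mathbf w\cdot\langle\tilde U\tilde f\rangle+W\langle\tilde S\tilde f\rangle\big]. \tag{9}$$

Let $\chi=\mathrm E\langle\tilde S\tilde A\rangle$. The cases $f=S$ and $f=A$ read

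$$\begin{aligned}(1+t)J'&=M+\chi-t\,\mathrm E\|\mathbf w\|^2+t\,\mathrm E\big[(1-W)\langle\tilde S^2\rangle\big],\\ (1+t)\chi&=\mathrm E\langle\tilde A^2\rangle-t\,\mathrm E[\mathbf w\cdot\mathbf k]+t\,\mathrm E\big[(1-W)\langle\tilde S\tilde A\rangle\big].\end{aligned}$$

Let $\Phi=J-M\log(1+t)$ and

$$\zeta=(1+t)\log(1+t)-t=\int_0^t\log(1+u)\,du\ \ge\ \frac{t^2}{2(1+t)}.$$

Combining these equations with (8),

$$(1+t)^2\Phi'=\mathrm E\Big[\langle\tilde A^2\rangle+(1+t)\zeta\|\mathbf w\|^2-t\,\mathbf w\cdot\mathbf k+(1-W)\big\langle t(1+t)\tilde S^2+t\tilde S\tilde A\big\rangle\Big].$$

Completing both squares shows that the integrand is at least $\langle\tilde A^2\rangle-\frac12\|\mathbf k\|^2-\frac14\langle\tilde A^2\rangle$. This is nonnegative, since $\|\mathbf k\|^2\le W\langle\tilde A^2\rangle$. Hence $\Phi(\gamma)\ge\Phi(0)=0$, which is the claim. ∎

### 6.2 One Bernoulli pixel

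Let $X\in[0,1]^B$ be finitely supported, and observe it through (1) with a $\mathrm{Bern}(p)$ vector $\mathbf d$. Write

$$M_p=\tfrac1B\,\mathrm{mmse}(X\mid\mathbf d,y),\qquad I_p=I(X;y\mid\mathbf d),\qquad V=\tfrac1B\,\mathrm E\|X-\mathrm EX\|^2.$$

For a fixed $\eta\ge0$, define

$$\psi(u,c)=\max\Big\{u-\eta c,\ \frac{u-\eta c}{1+2c}\Big\}.$$

Note that $\psi(u,c)\le\psi(u,0)=u$ for $u,c\ge0$.

**Lemma 6.2.** *Fix $p$, $\eta$ and $\epsilon>0$. Suppose that $p\bar X\le\theta-\epsilon$ and $\|X-a\mathbf 1\|^2\le Bu$ almost surely, where $a\in[0,1]$ and $0<u\le1$. Then, uniformly in $a$, $u$ and the law of $X$,*

$$M_p-\eta I_p\le\frac Vu\,\psi\big(u,C_p(u)\big)+o(1).$$

*Proof.* Write $c=C_p(u)$, and let $M^0,I^0$ be the analogues of $M_p,I_p$ for the unclipped reading $y^0$.

*Step 1: removing the clipping.* Chebyshev's inequality gives $\Pr(y=T)=O(1/B)$. Hence $M_p\le M^0+o(1)$. With $K=\lfloor\mathbf d\cdot X\rfloor$,

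$$I^0-I_p=I(X;y^0\mid\mathbf d,y)\le I(K;y^0\mid\mathbf d,y)+I(X;y^0\mid\mathbf d,K)\le\Pr(y=T)\log(B+1)+\frac1{2\sigma^2}=o(1).$$

The last term comes from comparing the law of $y^0$ with $N(K,\sigma^2)$.

*Step 2: passing to a Gaussian mask.* We have $y^0/\sigma=\xi\cdot U+A+Z$, where

$$\xi_i=\frac{d_i-p}{\sqrt{h(p)}},\qquad U=\sqrt{\frac{h(p)}{sB}}\,X,\qquad A=\frac{pB\bar X}{\sigma}.$$

For a fixed $\xi\in\mathbb R^B$, let $S=\xi\cdot U+A$, $q(y)=\mathrm E_0\varphi(y-S)$ and $\mathbf m(y)=\mathrm E_0[U\varphi(y-S)]$. Up to constants independent of $\xi$, the mutual information is $-\int q\log q$, and the MMSE of $U$ is $-\int\|\mathbf m\|^2/q$.

Let primes denote derivatives in $\xi_i$, let $H_k$ be the Hermite polynomials, and let $Z=y-S$ inside posterior averages. Then

$$q^{(k)}=q\,\langle U_i^kH_k(Z)\rangle,\qquad \mathbf m^{(k)}=q\,\langle UU_i^kH_k(Z)\rangle.$$

Since $\|U\|=O(1)$ and $|U_i|=O(B^{-1/2})$, the product rule and Hölder's inequality bound $|(\|\mathbf m\|^2/q)'''|$ by $O(B^{-3/2})\,q\,\langle1+|Z|^3\rangle$. The same bound holds for the last two terms of

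$$(q\log q)'''=q'''(1+\log q)+3q'q''/q-(q')^3/q^2.$$

For the first term, $q'''=-\partial_y\big(q\langle U_i^3H_2(Z)\rangle\big)$, so its integral is $-\int q\,\langle U_i^3H_2(Z)\rangle\langle Z\rangle$. Finally, $\int q\,\langle|Z|^3\rangle$ is the third absolute moment of a standard Gaussian.

Both functionals therefore have third derivatives $O(B^{-3/2})$, uniformly in $\xi$ and in the prior. Replace the $\xi_i$ by standard Gaussians one at a time. The first two moments agree, so by Taylor's theorem both expectations change by $O(B^{-1/2})$ in total. Lemma 6.1 with $\gamma=h(p)u/s$, together with Step 1, gives

$$M_p\le\frac uc\,I_p+o(1). \tag{10}$$

The error is uniform because $u/c$ is bounded above and below.

*Step 3: comparison with the prior variance.* The projection of $X/\sqrt B$ on any unit vector lies in an interval of length $2\sqrt u$. Pinsker's inequality, applied to the posterior and the prior, gives

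$$V-M_p=\tfrac1B\,\mathrm E\big\|\mathrm E[X\mid\mathbf d,y]-\mathrm EX\big\|^2\le2uI_p. \tag{11}$$

If $u\ge\eta c$, then (10) and $M_p\le V$ give $M_p-\eta I_p\le V(1-\eta c/u)+o(1)$. If $u<\eta c$, then (10) gives $M_p-\eta I_p\le(u/c-\eta)I_p+o(1)$, while (10) and (11) give $I_p\ge\frac{cV}{u(1+2c)}-o(1)$. The claim follows in both cases. ∎

### 6.3 A general upper bound

**Proposition 6.3.** *Let $\mu$ have finite support in $(0,1)$, with smallest atom $p_0$ of mass $\mu_0$. Let $m\in[0,1]$, let $\eta\ge0$ satisfy $\eta\mu_0\ge1-\mu_0$, and define*

$$\phi(a)=\Big(\int\psi\big(v(a),\,c_p(a)1\{pa<\theta\}\big)\,\mu(dp)\Big)_++(a-m)^2\,1\{p_0a\ge\theta\}.$$

*Then $\mathcal E(\mathrm{Mix}(\mu);P)\le\eta R+\int\phi\,dP$ and $\mathcal E(\mathrm{Mix}(\mu))\le\eta R+\sup\phi$.*

*Proof.* The function $\phi$ is upper semicontinuous, so it is a decreasing limit of continuous functions. It suffices to fix a continuous $F\ge\phi$ and find decoders such that, uniformly over $\mathbf x\in\mathcal Q_B$,

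$$\frac{\mathrm E\|\mathbf x-\hat{\mathbf x}\|^2}{nB}-\int F\,dP_{\mathbf x}\le\eta R+o(1). \tag{12}$$

We first prove that, uniformly over finitely supported $X\in[0,1]^B$,

$$\Delta:=\int(M_p-\eta I_p)\,\mu(dp)\le\mathrm EF(\bar X)+o(1). \tag{13}$$

*Step 1: localizing the brightness.* Fix a small $\epsilon>0$ and put $b=\theta/p_0-\epsilon$. If $\theta/p_0>1$, take $\epsilon$ so small that $b>1$. Let $\tau$ be an independent uniform variable on $[0,1]$, and set

$$L=\lfloor\tau+\min\{\bar X,b\}/\epsilon\rfloor,\qquad H=H(L\mid\tau).$$

A superscript $L$ will denote a quantity computed conditionally on $(L,\tau)$ and then averaged.

For $p=p_0$, estimate $L$ by substituting $y/(p_0B)$ for $\bar X$. Since $T/(p_0B)>b$, clipping does not affect this estimate. Because of the random shift, it is wrong with probability at most $\epsilon^{-1}\mathrm E|y^0/(p_0B)-\bar X|=o(1)$. The variable $L$ takes boundedly many values, so Fano's inequality applies, and

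$$M_{p_0}\le M_{p_0}^L+o(1),\qquad I_{p_0}\ge I^L_{p_0}+H-o(1).$$

For the other densities, $I_p\ge I_p^L$. Also $M_p\le M_p^L+H$, because the most likely value of $L$ given $\tau$ is wrong with probability at most $H$. Therefore

$$\Delta\le\Delta^L+(1-\mu_0-\eta\mu_0)H+o(1)\le\Delta^L+o(1).$$

*Step 2: a single cell.* Condition on $(L,\tau)$. There are two cases.

Suppose first that the conditional support contains a point with $\bar X\ge b$. Then $\bar X$ is always within $2\epsilon$ of the interval $[\theta/p_0,1]$, on which $\phi(a)=v(a)+(a-m)^2$. The constant estimate $m\mathbf 1$ gives

$$\Delta\le\mathrm E\big[v(\bar X)+(\bar X-m)^2\big].$$

Otherwise $\bar X\in[a,a+\epsilon]$ for some $a\in[0,1]$. Since $X_i^2\le X_i$, we have $\|X-a\mathbf 1\|^2\le Bu$ with $u=v(a)+\epsilon$. Apply Lemma 6.2 to the densities with $p(a+2\epsilon)\le\theta$, and use $M_p\le V$ for the rest. As $V\le u$,

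$$\Delta\le\phi_\epsilon(a)+o(1),\qquad \phi_\epsilon(a):=\Big(\int\psi\big(u,\,C_p(u)1\{p(a+2\epsilon)\le\theta\}\big)\,\mu(dp)\Big)_+.$$

If $a_k\to a$ and $\epsilon_k\to0$, then $\limsup\phi_{\epsilon_k}(a_k)\le\phi(a)$. By compactness and the uniform continuity of $F$, both cases yield $\Delta\le\mathrm EF(\bar X)+\omega(\epsilon)+o(1)$, where $\omega(\epsilon)\to0$ does not depend on the cell. Average over the cells, let $B\to\infty$, and then let $\epsilon\to0$. This proves (13).

*Step 3: summing over pixels.* Let $\mathbf X$ have any finitely supported prior on $\mathcal Q_B$, and let $\mathbf c$ be its nearest codeword. Comparing the law of $y_j^0$ with $N(\mathbf d_j\cdot\mathbf c_j,\sigma^2)$ gives

$$I(\mathbf X;\mathbf y\mid\mathbf d_1,\dots,\mathbf d_n)\le H(\mathbf c)+\sum_j\frac{\mathrm E\big(\mathbf d_j\cdot(\mathbf X_j-\mathbf c_j)\big)^2}{2\sigma^2}\le n\Big(R+\frac{B\delta_B}{2s}\Big).$$

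Let $\mathcal F_j=(\mathbf d_i,y_i)_{i<j}$. The mask rows are independent, so the left side equals $\sum_jI(\mathbf X_j;y_j\mid\mathbf d_j,\mathcal F_j)$.

Apply (13) to the law of $\mathbf X_j$ given $\mathcal F_j$, and sum over $j$. Conditioning on $p_j$ changes nothing here, since $p_j$ carries no further information once $\mathbf d_j$ is known. It follows that the estimates $\mathrm E[\mathbf X_j\mid\mathcal F_{j+1}]$ satisfy (12) on average over the prior, with an error term independent of the prior.

*Step 4: removing the prior.* Fan's theorem [22] allows the exchange of $\min$ and $\sup$ for a function that is convex and lower semicontinuous on a compact convex set in its first argument, and affine on a convex set in its second.

The laws of the data under different signals are all equivalent to the law under $\mathbf x=0$. Decoders with values in $[0,1]^{n\times B}$ form a weakly compact convex subset of $L^2$ of that law. The prior average of the left side of (12) is affine in the prior. It is convex and norm-continuous in the decoder, hence weakly lower semicontinuous. So one decoder satisfies (12) for all $\mathbf x\in\mathcal Q_B$. ∎

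### 6.4 A lower bound for arbitrary masks

**Proposition 6.4.** *Let $\mathsf M$ have densities in $\mathcal K$. Suppose that $0\le w\le1$ and*

$$\int_{pa\le\theta}wc_p\,dP\le R\qquad\text{for all }p\in\mathcal K. \tag{14}$$

*Then $\mathcal E(\mathsf M;P)\ge\int wv\,dP$. More precisely, there are priors on classes of size at most $e^{nR}$ and histogram $P$ whose normalized Bayes errors have lower limit at least $\int wv\,dP-\epsilon$, for any given $\epsilon>0$. The only requirement on $n$ is $n\to\infty$.*

*Proof.* After shrinking $w$ slightly, we may assume that (14) is strict. Its left side is upper semicontinuous in $(p,\theta)$. Hence, for all small $\epsilon>0$,

$$\int_{pa\le\theta+\epsilon}wc_p\,dP\le R-3\epsilon\qquad\text{whenever }\mathrm{dist}(p,\mathcal K)\le\epsilon. \tag{15}$$

*The class.* Independently of the mask, draw i.i.d. pairs $(\alpha_j,e_j)$ with $\alpha_j\sim P$ and $e_j\sim\mathrm{Bern}(w(\alpha_j))$. Put $a_j=\lfloor B\alpha_j\rfloor/B$. Given these, draw $N=\lfloor e^{nR}\rfloor$ independent codewords with independent rows. If $e_j=1$, row $j$ is a uniform binary vector with $Ba_j$ ones. If $e_j=0$, it equals $a_j\mathbf 1$. Let $\mathbf X$ be a uniformly chosen codeword. The decoder is told the codebook and all pairs $(\alpha_j,e_j)$.

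Condition on the mask and on $(\alpha_j,e_j)$. Then $S_j=\mathbf d_j\cdot\mathbf X_j$ has mean $B\bar d_ja_j$ and variance

$$V_j=e_jv(a_j)\frac B{B-1}\|\mathbf d_j-\bar d_j\mathbf 1\|^2\le e_jv(a_j)\frac{B^2}{B-1}h(\bar d_j).$$

Hoeffding's bound for sampling without replacement [23] gives

$$\mathrm Ee^{t(S_j-\mathrm ES_j)}\le e^{t^2B/8}. \tag{16}$$

*The index cannot be decoded.* Let $q_j=N(\mathrm ES_j,\sigma^2+V_j)$. Let $\ell_j^0$ be the log-likelihood ratio of $N(S_j,\sigma^2)$ to $q_j$, evaluated at $y_j^0$. It has conditional mean $\frac12\log(1+V_j/\sigma^2)$, and by (16) its second moment is bounded. We distinguish two kinds of pixels.

- If $\bar d_j\alpha_j\le\theta+\epsilon$, reveal $y_j^0$ to the decoder and use $q_j$ as the reference law. Given the mask, the pixels contribute independently. By (15) and Chebyshev's inequality, these log-likelihood ratios sum to at most $n(R-3\epsilon)+o(n)$ in probability.
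- Otherwise $\Pr(y_j<T)=o(1)$. Use the reference law that puts mass $e^{-\epsilon}$ at $T$ and distributes the rest according to $q_j$. The log-likelihood ratio is at most
$$\epsilon+1\{y_j<T\}\big(|\ell_j^0|-\log(1-e^{-\epsilon})\big).$$
By Cauchy–Schwarz, these terms sum to at most $n\epsilon+o(n)$ in probability.

Let $\ell$ be the total log-likelihood ratio. The reference law does not depend on the index of $\mathbf X$. A change of measure on the event $\ell\le n(R-\epsilon)$ shows that any guess of the index succeeds with probability at most

$$\Pr\big(\ell>n(R-\epsilon)\big)+e^{n(R-\epsilon)}/N=o(1). \tag{17}$$

*The signal cannot be estimated.* Let $\mathbf a$ be the array with rows $a_j\mathbf 1$. Apply (16) with the rows of one codeword in place of the mask. It shows that two codewords with different indices, centered at $\mathbf a$, have inner product above $\epsilon nB$ with probability at most $e^{-2\epsilon^2nB}$. Since $N^2\le e^{2nR}$, with probability $1-o(1)$ no pair does.

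Draw an index from the posterior, and let $\mathbf X'$ be its codeword. By (17), this index differs from the true one with probability $1-o(1)$. The Bayes error is therefore

$$\mathrm E\|\mathbf X-\mathbf a\|^2-\mathrm E\big[(\mathbf X-\mathbf a)\cdot(\mathbf X'-\mathbf a)\big]\ge nB\Big(\int wv\,dP-\epsilon-o(1)\Big).$$

All codewords share one histogram, which converges to $P$ in probability. The normalized error is bounded, and the codebook is independent of the mask. We can therefore fix realizations that have both the required histogram and the required Bayes error. ∎

### 6.5 Proof of Theorem 4.1

*(a) Upper bound.* Apply Proposition 6.3 with $\mu$ concentrated at $p$ and $m=a_s$ (any $m$ if $p_s=0$). Every $\eta\ge0$ is allowed. Since $v(a)+(a-m)^2=m^2+(1-2m)a$,

$$\mathcal E(\mathrm{Bern}(p);P)\le p_sv(a_s)+\eta R+\int_{pa<\theta}(v-\eta c_p)_+\,dP.$$

By Lagrange duality for the single constraint in (2), the infimum over $\eta$ is $D(p)$.

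*Lower bound.* Split the pixels into two groups of proportions $1-p_s$ and $p_s$, and put independent priors on them. Their Bayes errors add.

On the first group, apply Proposition 6.4 with $\mathcal K=\{p\}$, histogram $P(\cdot\mid pa<\theta)$ and rate $R'/(1-p_s)$, where $R'<R$. As $R'\uparrow R$, this gives the second term of (2).

Divide the second group into blocks of $k=\lfloor\sqrt B\rfloor$ pixels, and set the $o(n)$ leftover pixels to zero. Choose a binary $k\times B$ array whose row means $a_i$ satisfy $pa_i\ge\theta+B^{-1/4}$ and have empirical law tending to $P(\cdot\mid pa>\theta)$. In each block, apply independent uniform cyclic shifts to the rows and to the columns. This costs at most $\log(kB)/k=o(1)$ nats per pixel, and it makes each entry Bernoulli with mean $a_s+o(1)$.

For every shift, all readings in a block equal $T$ with probability at least $1-ke^{-\Omega(\sqrt B)}$. On that event, an estimate of the block coincides with one that is independent of the shift. The error per entry is thus at least $v(a_s)-o(1)$, which gives the first term of (2).

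*(b)* Apply Proposition 6.3 with $m=b_p$ and $\eta=(1/4-f_p)/C_p(1/4)$. The convex function $u-\eta C_p(u)$ equals $0$ at $u=0$ and $f_p$ at $u=1/4$. Hence $\phi\le f_p$ where $pa<\theta$. Where $pa\ge\theta$, we have $\phi(a)=m^2+(1-2m)a\le f_p$, because either $m=1/2$ or $a\ge m>1/2$. The constant estimate $1/2$ has error at most $1/4$, and together these bounds give the upper bound in (3).

For the lower bound, let $P$ put mass $\min\{1,R/C_p(1/4)\}$ at $1/2$ and the rest at $b'$. Here $b'\downarrow b_p$, or $b'=1$ if $b_p=1$. Apply Proposition 6.4 with $w=1$ and $\mathcal K=\{p\}$. ∎

### 6.6 Proof of Corollary 4.2

Put $\nu=R/c_{1/2}(a_1)$, and define $\pi>0$ by $G(p_c)=R$, where

$$G(p)=\nu\,c_p(a_1)+\pi\,c_p(1/2).$$

Both $\nu$ and $\pi$ are proportional to $R$, so $\nu+\pi<1$ for small $R$. Let $P$ have mass $\pi$ at $1/2$ and the rest at $a_1$. Set $D^\circ=\nu v(a_1)+\pi/4$. The function $G$ is strictly increasing on $(0,1/2]$. Assume $a_1/2<\theta<1/4$.

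Suppose first that $p>2\theta$. If $pa_1\le\theta$, then

$$D(p)=\frac\pi4+v(a_1)\min\Big\{1-\pi,\frac R{c_p(a_1)}\Big\}\ge D^\circ,$$

with equality exactly at $p=1/2$. If $pa_1>\theta$, then $D(p)\ge\int v\,dP>D^\circ$.

Now suppose that $p\le2\theta$, so that $p_s=0$. Since $u/C_p(u)$ increases in $u$, the maximizer in (2) fills the level $1/2$ first.

- If $2\theta<p_c$, then $G(p)<R$, so $D(p)>D^\circ$. The minimizer is $1/2$.
- If $2\theta>p_c$, the maximizer at $p=2\theta$ selects masses $\nu'<\nu$ at $a_1$ and $\pi'\le\pi$ at $1/2$. Hence $D(2\theta)<D^\circ$. For smaller $p$, these masses leave slack in the constraint, so $D(p)>D(2\theta)$. The minimizer is $2\theta$.

Use Proposition 6.4 with $\mathcal K=[0,1]$, selecting masses $(\nu,\pi)$ in the first case and $(\nu',\pi')$ in the second. Condition (14) holds for $p\le2\theta$ by the above. For $p>2\theta$, its left side is at most $\nu c_{1/2}(a_1)=R$. So every design has error at least $D(p^*)$. By Theorem 4.1, this value is attained at $p=1/2$ in the first case and approached as $p\uparrow2\theta$ in the second. ∎

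### 6.7 Proof of Theorem 5.1

Let $\eta_0=1/(4C_\theta(1/4))$. Apply Proposition 6.4 with $P$ concentrated at $1/2$, $w=R/C_\theta(1/4)$ and $\mathcal K=[0,\theta]$. Every safe design then has error at least $\eta_0R$. By (3), $\mathrm{Bern}(\theta)$ attains this value.

Choose $\theta<p_1<\min\{2\theta,1/2\}$. The ratio $\Psi_p(a)=\psi(v(a),c_p(a))/v(a)$ extends to a continuous function of $a\in[0,1]$ and $\eta$. The ratio $C_p(u)/u$ decreases strictly in $u$ and increases strictly in $p\le1/2$. So at $\eta=\eta_0$ we have $\Psi_{p_1}<0$ everywhere, and $\Psi_\theta\le0$ with equality only at $a=1/2$.

Since $\theta/p_1>1/2$, a small $\beta>0$ satisfies

$$(1-\beta)\Psi_\theta+\beta\Psi_{p_1}<0\ \text{ on }[0,1],\qquad (1-\beta)\Psi_\theta+\beta<0\ \text{ on }[\theta/p_1,1],\qquad \eta(1-\beta)>\beta.$$

By compactness, these inequalities persist at $\eta=\kappa\eta_0$ for some $\kappa<1$. Let $\mu$ have mass $1-\beta$ at $\theta$ and mass $\beta$ at $p_1$, and take $m=1$. Then $\phi\equiv0$, and Proposition 6.3 gives $\mathcal E(\mathrm{Mix}(\mu))\le\kappa\eta_0R$.

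For the last claim, only $p>\theta$ needs attention. Abbreviate $C_p=C_p(1/4)$. If $R\ge C_p$, the error of $\mathrm{Bern}(p)$ is $1/4\ge\eta_0R$. Otherwise (3) gives

$$\mathcal E(\mathrm{Bern}(p))-\eta_0R=f_p\Big(1-\frac R{C_\theta}\Big)-R\Big(\frac14-f_p\Big)\Big(\frac1{C_\theta}-\frac1{C_p}\Big).$$

There are constants $k_1,k_2>0$ with $f_p\ge k_1(p-\theta)$ and $1/C_\theta-1/C_p\le k_2(p-\theta)$ on $(\theta,1)$. For small $R$, the difference is therefore nonnegative for all $p$. ∎

### 6.8 Proof of Theorem 5.2

We first specialize the two propositions. Since $c_p\le h(p)v/(2s)$, condition (14) holds for every design and every $s$ as soon as

$$h(p)\int_{pa\le\theta}wv\,dP\le r\qquad\text{for all }p\in[0,1]. \tag{18}$$

In Proposition 6.3, take $\eta=2s\lambda$ with $\lambda>0$. Then $\eta R=\lambda r$, and the condition on $\mu_0$ holds for large $s$. As $s\to\infty$, $\phi$ converges uniformly to

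$$\phi_\infty(a)=v(a)\big(1-\lambda\Lambda_\mu(a)\big)_++(a-m)^21\{p_0a\ge\theta\},\qquad \Lambda_\mu(a)=\int_{pa<\theta}h(p)\,\mu(dp).$$

*(a)* Let $D_\infty$ be the right side of (4). Let $w$ select the brightest part of $P$, splitting an atom if necessary, so that $\int wv\,dP=D_\infty$. Then

$$\int_{pa\le\theta}wv\,dP=\Big(D_\infty-\int_{pa>\theta}v\,dP\Big)_+\le\frac r{h(p)}.$$

This is (18), and it proves the lower bound.

For the upper bound, take $p'<p$ and $0<p_0<\min\{\theta,p'\}$. Let $\mu$ have mass $\epsilon$ at $p_0$ and mass $1-\epsilon$ at $p'$, and put $\lambda=1/((1-\epsilon)h(p'))$. Then $\phi_\infty(a)\le v(a)1\{pa>\theta\}$. Letting $\epsilon\to0$ and $p'\uparrow p$ gives the bracket in (4). The value $\int v\,dP$ is achieved by $\mathrm{Bern}(p_0)$ with $\eta=0$.

*(b)* The left side of (5) decreases continuously from $\infty$ to $2/(1-2\theta)<\theta/r$ as $p_*$ goes from $\theta$ to $2\theta$. So $p_*$ exists and is unique. Let $b=\theta/p_*\in(1/2,1)$.

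*Lower bound.* Define a measure $P_*$ on $[1/2,b]$ by

$$\int_{[1/2,a]}v\,dP_*=\frac r{h(\theta/a)},\qquad \tfrac12\le a\le b.$$

The right side increases in $a$ because $2\theta\le1/2$. The atom at $1/2$ has mass $2r/(\theta(1-2\theta))$. Substituting $a=\theta/p$ and $v(\theta/p)=\theta(p-\theta)/p^2$ shows that the remaining mass is $r/\theta$ times the integral in (5). Hence $P_*$ is a probability measure.

With $w=1$, condition (18) holds with equality on $[p_*,2\theta]$. It also holds for $p<p_*$, where $h(p)<h(p_*)$, and for $p>2\theta$, where the integral vanishes. Every design thus has error at least $\int v\,dP_*=\mathcal E_*$.

*Upper bound.* By (6), $h(p)\mu_*(dp)$ is proportional to $-d\big(1/v(\theta/p)\big)$. So for a suitable $\lambda>0$,

$$\lambda\Lambda_{\mu_*}(a)=1-\frac{v(b)}{v(a)},\qquad \tfrac12\le a\le b.$$

Thus $v(1-\lambda\Lambda_{\mu_*})$ equals $v(b)$ on $[1/2,b]$. For $a<1/2$ it equals $4v(a)v(b)\le v(b)$. Integrating against $P_*$, and using Fubini's theorem with the equality in (18), gives

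$$\mathcal E_*-\lambda r=v(b).$$

Obtain $\mu$ from $\mu_*$ by rounding each density down to a grid of mesh $\epsilon$ that starts at $p_*$. Then $p_0=p_*$ and $\Lambda_\mu\ge\Lambda_{\mu_*}-\epsilon$. Take $m=b$. For $a<b$ we get $\phi_\infty(a)\le v(b)+\lambda\epsilon$. For $a\ge b$ we get $\phi_\infty(a)=b^2+(1-2b)a\le v(b)$. Therefore

$$\limsup_{s\to\infty}\mathcal E(\mathrm{Mix}(\mu))\le\mathcal E_*+\lambda\epsilon.$$

*Bernoulli masks.* By (3), for every $s$,

$$\mathcal E(\mathrm{Bern}(p))\ge\Gamma(p):=\min\Big\{\frac14,\ f_p+(1-4f_p)\frac r{h(p)}\Big\}.$$

The function $\Gamma$ is continuous, and it equals $1/4$ near $p=0$ and for $p\ge2\theta$. It is enough to show $\Gamma>\mathcal E_*$ pointwise. We have $\mathcal E_*<1/4$, because $P_*$ is not concentrated at $1/2$. For $p\le\theta$, we have $f_p=0$ and $r/h(p)>\mathcal E_*$.

For $\theta<p<2\theta$, and for all $a\in[1/2,b]$,

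$$v(a)\le f_p+(1-4f_p)\,v(a)\,1\{pa\le\theta\},$$

with strict inequality when $a>1/2$. Integrating against $P_*$ and using (18) gives $\mathcal E_*<f_p+(1-4f_p)r/h(p)$. ∎

## 7. Conclusion

We determined the exact many-frame error of saturated SCI with Bernoulli masks and used the same bounds to decide when a mask should saturate. For thresholds below half of full scale, avoiding saturation loses a constant factor in worst-case error at every SNR. The best density can fall when the dynamic range improves. At low SNR and under strong saturation, the best mask for scenes of unknown brightness mixes a continuum of overexposing densities.

The results are asymptotic in the number of frames, and the decoders are not claimed to be efficient. The exact optimum over all masks at finite SNR remains open for general histograms and in the worst case.
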